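# Sharp Cooling Thresholds for Metropolis-Type Annealing in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelfand and Mitter proved that Metropolis-type annealing in $\mathbb R^d$, with Gaussian proposals of variance $B/(k\log\log k)$ and temperature $B/(2A\log\log k)$, converges weakly when the energy $U$ is smooth, has prescribed growth, and $B/A>C_0$. We show that the exact threshold for $B/A$ is $2c_*\le\frac23C_0$, where $c_*$ is the critical height of $U$. Above this threshold the chain approaches the Gibbs measures in total variation. For Morse functions it does so if and only if $B/A\ge 2c_*$. For the unmodified Metropolis chain, the threshold is valid for every continuous coercive $U$ that has a Gibbs measure. More generally, we give a sufficient and a necessary condition for convergence with arbitrary radially nonincreasing proposal densities, including those that jump over barriers. For regular schedules these conditions agree except on the critical boundary.

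**Key words.** global optimization, simulated annealing, Metropolis algorithm, critical height, free energy, Poincaré inequality

**AMS subject classifications.** 65K10, 90C26, 60J05

## 1. Introduction

Let $U$ be a function on $\mathbb R^d$ with minimum value $0$, and let $S^*=\{U=0\}$. Simulated annealing [17] searches for $S^*$ with a Markov process that tries to follow the Gibbs measures $\propto e^{-U/T}$ as the temperature $T$ falls to zero. The basic question is how fast $T$ may fall. For finite state spaces it was answered by Hajek [12].

For the Langevin diffusion
$$dY(t)=-\nabla U(Y(t))\,dt+\sqrt{2T(t)}\,dW(t),\qquad T(t)=c/\log t,\tag{1.1}$$
Chiang, Hwang, and Sheu [4] proved convergence when $2c$ exceeds a constant $C_0$. Holley, Kusuoka, and Stroock [14] identified the critical height $c_*$ as the right bound for $c$ on compact manifolds. Results with this constant in $\mathbb R^d$ appear in [15], [18], [22]. Fournier and Tardif [7] showed that $U(Y(t))\to0$ in probability for $c>c_*$ whenever $U$ is smooth and coercive and some Gibbs measure is finite; see [6] for slower growth. Gradient-based discretizations of (1.1) are treated in [8], [20], [24]. Recently Wang and Zhu [25] studied the selection among degenerate minima, and critical cooling of two wells, for smooth $U$ with a strong inward drift.

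Less is known about Metropolis chains, which use only values of $U$. For a fixed proposal kernel on an unbounded space, sufficient conditions follow from drift inequalities [1], [5]. For shrinking proposals on a bounded set, [10] and [26] require that the chain keep proposing direct jumps to the minimum. Rapidly shrinking proposals on $\mathbb R^d$ were treated by Gelfand and Mitter [9], with proposal variance $b_k^2$ and temperature $b_k^2/2a_k$, where
$$a_k=\frac Ak,\qquad b_k^2=\frac{B}{k\log\log k},\qquad k\text{ large}.\tag{1.2}$$
Their main results [9, Thms. 3 and 4] say roughly the following. Suppose that $U$ is $C^2$, that its first two derivatives satisfy certain conditions at infinity, and that the Gibbs measures have a weak limit $\pi$. If the chain is suitably modified far from the origin and $B/A>C_0$, then its law converges weakly to $\pi$.

We improve this result in four ways.

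1. The constant $C_0$ is replaced by the exact threshold $2c_*\le\frac23C_0$. For Morse functions the endpoint is settled too.
2. Weak convergence is replaced by $\|\mathrm{Law}(X_k)-\pi_k\|\to0$ in total variation, where $\pi_k$ is the current Gibbs measure. The limit $\pi$ need not exist.
3. The modification far from the origin is unnecessary. Without it, $U$ need only be continuous and coercive, with a finite Gibbs measure. The modified algorithms of [9] are covered as well.
4. The proposal densities may be any radially nonincreasing ones. The threshold is then described by routes made of both continuous moves and jumps, and it can differ from that of the diffusion.

The constant $c_*$ is classical. To our knowledge, these results for the Metropolis chain are new.

Comparison with (1.1), the method of [9], is unavailable when $U$ has no gradient or when jumps matter. We work instead with the free energy, whose use in annealing goes back at least to Miclo [18]. Our tightness estimate is a discrete form of the entropy computation in [7, Lemma 5]. We retain the dissipation term discarded there, and so need Poincaré inequalities only on bounded sets. Lemma 2 is a localized variant of the action bounds in [11], [13]. The estimation of spectral gaps along paths follows [14].

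Section 2 states convergence and trapping theorems for general reversible chains. Section 3 states the results for Metropolis-type algorithms. All proofs are in §4.

## 2. Reversible annealing chains

We write $D(x,r)$ for an open ball and $g_N$ for the Lebesgue average of $g$ over $N$. The norm $\|\cdot\|$ is total variation, that is, the $L^1$ norm for densities. The symbols $\mathbb E_{m,x}$ and $\mathbb E_{m,f}$ refer to a chain started at time $m$ from the point $x$ or from the density $f$.

*Condition 1.* $U$ is continuous, $\min U=0$, $U(x)\to\infty$ as $|x|\to\infty$, and $\int e^{-\alpha U}dx<\infty$ for some $\alpha>0$.

*Condition 2.* The inverse temperatures $\beta_k=1/T_k>0$ tend to infinity, and $\Delta_k=\beta_k-\beta_{k-1}>0$ for $k$ large.

Fix $k_0$ such that $\beta_k>\beta_{k-1}>2\alpha$ for $k\ge k_0$. Put $d\nu_k=e^{-\beta_kU}dx$, $Z_k=\nu_k(\mathbb R^d)$, and $\pi_k=\nu_k/Z_k$, and let $p_k$ be the density of $\pi_k$. If $K$ is an open set meeting $S^*$ and $s>0$, continuity gives
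$$\nu_k(K)\ge e^{-\beta_ks}\quad\text{for $k$ large}.\tag{2.1}$$
Together with Condition 1, this implies $\pi_k(U)\to0$.

Let $\{X_k\}$ be a Markov chain with transition kernel $P_k$ at time $k$. Let $\langle\cdot,\cdot\rangle_k$ be the inner product of $L^2(\nu_k)$.

*Condition 3.* There is $\theta\in(0,1]$ such that, for $k\ge k_0$, $P_k$ is $\nu_k$-reversible and $\langle g,P_kg\rangle_k\ge-(1-\theta)\langle g,g\rangle_k$ for all $g\in L^2(\nu_k)$.

Let $\mathcal E_k(g,g')=\langle g,(I-P_k)g'\rangle_k$ and $\mathcal E_k(g)=\mathcal E_k(g,g)$.

### 2.1. Convergence

For a nonempty bounded open set $K$, let $\lambda_k(K)$ be the largest $\lambda$ such that
$$\lambda\inf_{t\in\mathbb R}\int_K(g-t)^2d\nu_k\le\mathcal E_k(g)\qquad\text{for all }g\in L^2(\nu_k).$$
Taking $g$ supported in $K$ with mean zero shows that $\lambda_k(K)\le2$.

**Theorem 1.** *Assume Conditions 1–3, and let $X_m$ have a density for some $m\ge k_0$.*

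(a) *Suppose that every compact set is covered by finitely many bounded open sets $K_i$, each meeting $S^*$, such that $\sum_kT_k\min_i\lambda_k(K_i)=\infty$. Then $U(X_k)\to0$ in probability.*

(b) *If $\liminf_k\lambda_k(K)/\Delta_k>0$ for every ball $K$, then $\|\mathrm{Law}(X_k)-\pi_k\|\to0$.*

Neither a drift condition nor any uniformity in $K$ is required.

### 2.2. Trapping

The next theorem gives all our converse statements.

**Theorem 2.** *Assume Conditions 1–3. Let $s\ge0$, and let $\varphi:\mathbb R^d\to[0,1]$ be measurable with*
$$\sum_{k\ge k_0}e^{\beta_ks}\mathcal E_k(\varphi)<\infty.\tag{2.2}$$
*If $f$ is a bounded probability density vanishing outside $\{U\le s\}$, then*
$$\lim_{m\to\infty}\ \sup_{k\ge m}\Big|\mathbb E_{m,f}\varphi(X_k)-\int\varphi f\,dx\Big|=0.$$

## 3. Metropolis-type annealing algorithms

*The Metropolis annealing chain.* Given $X_k=x$, draw a candidate $y$ with density $q_k(y-x)$. Set $X_{k+1}=y$ with probability $\exp(-\beta_k[U(y)-U(x)]^+)$, and otherwise set $X_{k+1}=x$.

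*Condition 4.* Each $q_k(z)$ is a nonincreasing function of $|z|$, also written $q_k(|z|)$.

We distinguish three properties, each required for every starting time $m$.

- The chain *equilibrates* if $\|\mathbb P_{m,x}\{X_k\in\cdot\}-\pi_k\|\to0$, uniformly for $x$ in compact sets.
- It *optimizes* if $\mathbb P_{m,x}\{U(X_k)>s\}\to0$ for each $s>0$, uniformly for $x$ in compact sets.
- It *forgets* if $\mathbb E_{m,x}\varphi(X_k)-\mathbb E_{m,x'}\varphi(X_k)\to0$ for all $x,x'$ and all bounded continuous $\varphi$.

The first property implies the other two. It also implies the conclusion of [9] whenever $\pi$ exists. Conversely, weak convergence to a common limit from every start implies forgetting.

Let $v_k(r)=\int_{|z|<r}|z|^2q_k(z)\,dz$. With $\log0=-\infty$, define
$$\ell_-(0)=\liminf_kT_k\log\frac{v_k(1)}{\Delta_k},\qquad \ell_+(0)=\limsup_kT_k\log\frac{v_k(1)}{\Delta_k},$$
and, for $r>0$,
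$$\ell_-(r)=\sup_{r'>r}\liminf_kT_k\log\frac{q_k(r')}{\Delta_k},\qquad \ell_+(r)=\inf_{0<r'<r}\limsup_kT_k\log\frac{q_k(r')}{\Delta_k}.$$
Informally, $\ell_\pm(0)$ is the height that the chain has time to climb by small moves, and $\ell_\pm(r)$ is the corresponding height for a jump of length $r$.

Let $\ell$ be $\ell_-$ or $\ell_+$. An *$h$-route for $\ell$* from $x$ to $y$ is a sequence $x=x_0,\dots,x_n=y$, $n\ge0$, in which consecutive points are distinct and form either

- a *slide*: $U<h+\ell(0)$ on the segment $[x_i,x_{i+1}]$; or
- a *jump*: $U(x_i)\vee U(x_{i+1})<h+\ell(|x_i-x_{i+1}|)$.

**Theorem 3.** *Assume Conditions 1, 2, and 4, and $\ell_-(0)>0$. Let $\{X_k\}$ be the Metropolis annealing chain.*

(a) *If from every $x$ there is a $U(x)$-route for $\ell_-$ to some point of $S^*$, the chain optimizes. If one point of $S^*$ serves for all $x$, the chain equilibrates.*

(b) *Let $x\in\mathbb R^d$ and $h>U(x)$. If the chain optimizes, there is an $h$-route for $\ell_+$ from $x$ to some point of $S^*$. If it forgets, there is such a route to every point of $S^*$.*

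When $\ell_-=\ell_+$, the sufficient and necessary conditions differ only in the boundary case $h=U(x)$.

We now specialize to the schedule (1.2). Let $q_k$ be the centered Gaussian density with covariance $b_k^2I$, and let $\beta_k=2a_k/b_k^2$. We call the resulting Metropolis chain *Algorithm 0*. The algorithms of [9] modify it by means of $\sigma_k(x)=(a_k^\gamma|x|)\vee1$, where $\gamma>0$.

*Algorithm 1.* The candidate has covariance $b_k^2\sigma_k^2(x)I$ and is accepted with probability $\exp(-\beta_k[U(y)-U(x)]^+/\sigma_k^2(x))$.

*Algorithm 2.* This is Algorithm 1 with $|y|^2-|x|^2$ in place of $U(y)-U(x)$ whenever $U(x)>(|x|^2+1)/a_k^\gamma$.

These two algorithms need not preserve the Gibbs measures. For them only, we use one more condition.

*Condition 5.* There are $R>0$ and $\delta\in(0,1)$ such that, for $|x|\ge R$, $U$ is nondecreasing in the direction of $x$ on $D(x,\delta|x|)$. For Algorithm 2, $U$ also has at most polynomial growth.

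The hypotheses of [9] imply Conditions 1 and 5. Indeed, they require that $\liminf|\nabla U(x)|/|x|>0$ and that the angle between $\nabla U(x)$ and $x$ tend to zero. This gives at least quadratic growth, and the monotonicity with $\delta=\frac12$. For Algorithm 2 they also require $|\nabla U(x)|=O(U(x)/|x|)$, which gives polynomial growth. The normalization $\min U=0$ affects only the switching rule of Algorithm 2, and our proof is insensitive to an additive constant there.

Let $H(x,y)$ be the infimum, over continuous paths from $x$ to $y$, of the maximum of $U$ on the path. Fix $y^*\in S^*$ and define
$$c_*=\sup_x\,[H(x,y^*)-U(x)],\qquad c_H=\sup_x\,\Big[\inf_{y\in S^*}H(x,y)-U(x)\Big].$$
These are the constants of [14] and [12], respectively. Since $H(x,y')\le H(x,y)\vee H(y',y)$, the first does not depend on $y^*$. The two coincide if the global minimizer is unique.

**Theorem 4.** *Assume Condition 1 and (1.2). Let $\{X_k\}$ be given by Algorithm 0, or, under Condition 5, by Algorithm 1 or 2 with any $\gamma>0$.*

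(a) *If $B/A>2c_*$, the chain equilibrates. If $B/A<2c_*$, it does not forget.*

(b) *If $B/A>2c_H$, the chain optimizes. If $B/A<2c_H$, there is no starting time and point from which $U(X_k)\to0$ in probability.*

(c) *If $U$ is $C^2$ and its critical points are nondegenerate, the chain equilibrates if and only if $B/A\ge2c_*$.*

To compare with [9], recall that $C_0=\frac32\sup\,(V(x,y)-2U(y))$. The supremum is over critical points, and $V(x,y)$ is the long-time limit of the least action $\frac12\int|\dot\phi+\nabla U(\phi)|^2$ from $x$ to $y$. Since $\frac12|\dot\phi+\nabla U|^2\ge2\langle\dot\phi,\nabla U\rangle$, we have $V(x,y)\ge2(H(x,y)-U(x))$. The supremum defining $c_*$ may be restricted to local minimizers, by minimizing $U$ over the component of $x$ in $\{U<H(x,y^*)\}$. Taking $y=y^*$ therefore gives $C_0\ge3c_*$.

The following examples of Theorem 3 show how the threshold depends on the proposals.

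*Example 1.* Let $T_k=c/\log k$, with Gaussian proposals of variance $k^{-a}$, $0<a<1$. Then $\ell_\pm(0)=c(1-a)$ and $\ell_\pm(r)=-\infty$ for $r>0$. The critical value of $c$ for equilibration is $c_*/(1-a)$.

*Example 2.* Let $T_k=c/\log k$, with Gaussian proposals of variance $\tau T_k$, as in Boltzmann annealing [16], [23]. Then $\ell_\pm(r)=c-r^2/2\tau$ for $r\ge0$. A slide can be cut into short jumps, so the critical value of $c$ is
$$\sup_{x\ne y^*}\ \inf_{x=x_0,\dots,x_n=y^*}\ \max_i\Big[U(x_i)\vee U(x_{i+1})+\frac{|x_i-x_{i+1}|^2}{2\tau}-U(x)\Big].$$
It depends on the widths of the barriers as well as their heights.

*Example 3.* Keep (1.2), but use increments $b_kW$, where $W$ has density $\propto(1+|w|^2)^{-(d+\kappa)/2}$. Then $q_k(r)\asymp b_k^\kappa$. For $\kappa>2$ the threshold for $B/A$ is still $2c_*$. For $0<\kappa\le2$ we have $\ell_-(r)\ge B/2A$ for all $r$, so a single jump to $y^*$ is a route. The chain then equilibrates for all $A,B>0$, even if $c_*=\infty$.

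## 4. Proofs of Theorems 1–4

Below, $C$ denotes constants independent of $k$ and of the test function $g$. We write $f_k$ for the density of $X_k$. By reversibility, $f_{k+1}/p_k=P_k(f_k/p_k)$. We use repeatedly that Markov kernels contract total variation, and that $\sum T_k\Delta_k=\infty$ by the Abel–Dini theorem.

Condition 3 and the spectral theorem give
$$\langle g,g\rangle_k-\langle P_kg,P_kg\rangle_k\ge\theta\mathcal E_k(g).\tag{4.1}$$
The left side is the integrated variance of $g$ under $P_k(x,\cdot)$. Hence, for any measurable $g'$,
$$\iint(g(y)-g'(x))^2\,\nu_k(dx)P_k(x,dy)\ge\theta\mathcal E_k(g).\tag{4.2}$$

For a given level $s\ge0$, put $\rho_k=e^{-\beta_k(U-s)}$ and $\varepsilon_k=\int_{U>s}\rho_k\,dx$. The measure $\rho_k\,dx$ is invariant for $P_k$, and
$$\varepsilon_k\downarrow0,\qquad\int[\rho_k-\rho_{k+1}]^+dx=\varepsilon_k-\varepsilon_{k+1}.\tag{4.3}$$

### 4.1. Proof of Theorem 1

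By approximation in $L^1$, we may assume that $f_m$ is bounded with compact support. The proof rests on two lemmas.

**Lemma 1.** *Let $g_k=(f_ke^{\beta_kU})^{1/2}$. Then $\sup_{k\ge m}\mathbb EU(X_k)<\infty$ and $\sum_{k\ge m}T_k\mathcal E_k(g_k)<\infty$.*

**Lemma 2.** *Under the hypothesis of Theorem 1(b), the chain started from $\pi_n$ at time $n$ satisfies $\sup_{k\ge n}\|f_k-p_k\|\to0$ as $n\to\infty$.*

We first deduce the theorem. Fix $\eta>0$. By Lemma 1 there is a ball $K\supset\{U\le1\}$ with $\mathbb P\{X_k\notin K\}\le\eta$ for all $k\ge m$. In case (a), cover $\overline K$ by sets $K_i$ as in the hypothesis. In case (b), use the single set $K_1=K$.

In both cases $\sum T_k\min_i\lambda_k(K_i)=\infty$. By Lemma 1, $\mathcal E_k(g_k)/\min_i\lambda_k(K_i)\to0$ along a subsequence. Let $t_{k,i}$ be the $\nu_k$-average of $g_k$ on $K_i$. Since $\langle g_k,g_k\rangle_k=1$, the Cauchy–Schwarz inequality gives, along this subsequence,
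$$t_{k,i}^2\,\nu_k(K_i)\le1,\qquad\int_{K_i}|f_k-t_{k,i}^2e^{-\beta_kU}|\,dx\le2\Big(\frac{\mathcal E_k(g_k)}{\lambda_k(K_i)}\Big)^{1/2}\to0.\tag{4.4}$$

For (a), fix $s>0$ and let $G_k=\int[f_k-\rho_k]^+dx$. By (2.1) and (4.4), $t_{k,i}^2e^{-\beta_kU}\le\rho_k$ for $k$ large, so $\liminf G_k\le\eta$. As $\eta$ is arbitrary, $\liminf G_k=0$. Invariance of $\rho_k$ gives $\int[f_{k+1}-\rho_k]^+dx\le G_k$. Thus $G_k+\varepsilon_k$ is nonincreasing by (4.3), and
$$\mathbb P\{U(X_k)>s\}\le G_k+\varepsilon_k\to0.$$

For (b), (4.4) says that on $K$ the density $f_k$ is within $o(1)$ in $L^1$ of a multiple of $p_k$. Since $\pi_k(K)\to1$ and $\int_Kf_k\ge1-\eta$, we get $\|f_k-p_k\|\le2\eta+o(1)$ along the subsequence. Hence $\liminf\|f_n-p_n\|=0$. Replacing $f_n$ by $p_n$ changes every later law by at most $\|f_n-p_n\|$, so Lemma 2 proves (b).

*Proof of Lemma 1.* Let $p=e^{-\alpha U}/Z$ be the Gibbs density at inverse temperature $\alpha$, and let $\mathrm{Ent}(f|p)=\int f\log(f/p)\,dx\ge0$. Define
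$$F_k(f)=\int Uf\,dx+\frac{\mathrm{Ent}(f|p)}{\beta_k-\alpha}=\frac{\mathrm{Ent}(f|p_k)+\log(Z/Z_k)}{\beta_k-\alpha}.$$
The first expression shows that $F_k(f)\ge F_{k+1}(f)\ge\int Uf\,dx$ and that $F_m(f_m)<\infty$.

Suppose that $F_k(f_k)<\infty$, and put $u=g_k^2$. Then
$$\mathrm{Ent}(f_k|p_k)-\mathrm{Ent}(f_{k+1}|p_k)=\iint\Big[u(y)\log\frac{u(y)}{P_ku(x)}-u(y)+P_ku(x)\Big]\nu_k(dx)P_k(x,dy).$$
Since $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, this is at least $\theta\mathcal E_k(g_k)$ by (4.2). (For finite chains this entropy estimate is in [19].) Therefore
$$F_{k+1}(f_{k+1})\le F_k(f_k)-\theta T_k\mathcal E_k(g_k).$$
Both assertions follow by induction and summation. □

*Proof of Lemma 2.* For probability densities $f$ and $p>0$, let
$$J(f,p)=\int\frac{p^2}{p+f}\,dx-\frac12=\frac14\int\frac{(p-f)^2}{p+f}\,dx\ge\frac18\|f-p\|^2.$$
Fix a ball $K\supset\{U\le1\}$ and write $\lambda_k=\lambda_k(K)$. For $k$ large, $\Delta_k\le C\lambda_k\le2C$. Let $\psi_k=p_k/(p_k+f_k)\in[0,1]$, let $t_k$ be its $\pi_k$-average on $K$, and put
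$$e_k^2=\int_K(\psi_k-t_k)^2d\pi_k,\qquad\chi_k^2=\int_K\Big(\frac{p_{k-1}}{p_k}-1\Big)^2d\pi_k.$$

For $a,b\ge0$,
$$\frac1{1+a}-\frac1{1+b}+\frac{a-b}{(1+b)^2}=\frac{(a-b)^2}{(1+a)(1+b)^2}\ge\Big(\frac1{1+a}-\frac1{1+b}\Big)^2.$$
Take $a=(f_k/p_k)(y)$ and $b=(f_{k+1}/p_k)(x)$, and integrate against $\pi_k(dx)P_k(x,dy)$. The third term on the left integrates to zero, so (4.2) gives
$$J(f_k,p_k)-J(f_{k+1},p_k)\ge\theta\lambda_ke_k^2.\tag{4.5}$$

The function $p\mapsto p^2/(p+f)$ is convex, with derivative $1-f^2/(p+f)^2$. Since $\int(p_k-p_{k-1})\,dx=0$,
$$\begin{aligned}J(f_k,p_k)-J(f_k,p_{k-1})&\le\int\big[(1-t_k)^2-(1-\psi_k)^2\big](p_k-p_{k-1})\,dx\\&\le2e_k\chi_k+2\int_{K^c}|p_k-p_{k-1}|\,dx.\end{aligned}$$
Combining this with (4.5), we obtain
$$J(f_{k+1},p_k)-J(f_k,p_{k-1})\le\frac{\chi_k^2}{\theta\lambda_k}+2\int_{K^c}|p_k-p_{k-1}|\,dx.\tag{4.6}$$

Now $p_{k-1}/p_k=e^{\Delta_kU}Z_k/Z_{k-1}$, and $e^{-\Delta_k\pi_{k-1}(U)}\le Z_k/Z_{k-1}\le1$ by Jensen's inequality. For $k$ large we thus have $p_{k-1}\ge p_k$ outside $K$. The last integral in (4.6) then equals $\pi_{k-1}(K^c)-\pi_k(K^c)$.

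On $K$ the ratio $p_{k-1}/p_k$ is bounded by a constant $M\ge1$. Since $(z-1)^2\le M(z-1)\log z$ for $0<z\le M$,
$$\chi_k^2\le M\int(p_{k-1}-p_k)\log\frac{p_{k-1}}{p_k}\,dx=M\Delta_k\big(\pi_{k-1}(U)-\pi_k(U)\big).$$
As $\Delta_k\le C\lambda_k$, the bounds for both terms in (4.6) telescope. Since $f_{n+1}=p_n$, we get
$$\sup_{k\ge n}J(f_{k+1},p_k)\le C\pi_n(U)+2\pi_n(K^c)\to0.$$
Finally, $\|p_k-p_{k-1}\|\le\chi_k+\pi_{k-1}(K^c)\to0$. □

### 4.2. Proof of Theorem 2

Let $f\le M$, so that $f\le M\rho_m$. Define truncated densities by
$$\tilde f_m=f,\qquad\tilde f_{k+1}=(\tilde f_kP_k)\wedge M\rho_{k+1}.$$
Then $\tilde f_k\le f_k$ and $\tilde f_kP_k\le M\rho_k$. By (4.3), the total mass removed by all the truncations is at most $M\varepsilon_m$.

Let $w_k=\tilde f_k/(M\rho_k)$ and
$$\Lambda_k=\int\frac{\tilde f_k^2}{M\rho_k}\,dx=Me^{\beta_ks}\langle w_k,w_k\rangle_k.$$
Note that $\Lambda_m\le1$. For $a\ge0$ and $b,b'>0$ with $a\le b$, we have $(a\wedge b')^2/b'-a^2/b\le[b-b']^+$. This inequality, (4.1), and (4.3) give
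$$\Lambda_{k+1}\le\Lambda_k-\theta Me^{\beta_ks}\mathcal E_k(w_k)+M(\varepsilon_k-\varepsilon_{k+1}).$$
Hence $\sum_{k\ge m}Me^{\beta_ks}\mathcal E_k(w_k)\le(1+M\varepsilon_m)/\theta$. Moreover,
$$\int\varphi\,(\tilde f_kP_k-\tilde f_k)\,dx=-Me^{\beta_ks}\mathcal E_k(\varphi,w_k).$$
Summing, applying the Cauchy–Schwarz inequality, and accounting for the removed mass, we find
$$\Big|\int\varphi\,(f_k-f)\,dx\Big|\le2M\varepsilon_m+\Big(\frac{M(1+M\varepsilon_m)}\theta\sum_{j\ge m}e^{\beta_js}\mathcal E_j(\varphi)\Big)^{1/2}.$$
The right side does not depend on $k$ and tends to zero as $m\to\infty$. □

### 4.3. Proof of Theorem 3

The Metropolis kernel is $\nu_k$-reversible, with
$$\mathcal E_k(g)=\frac12\iint(g(x)-g(y))^2q_k(x-y)\,e^{-\beta_k(U(x)\vee U(y))}\,dx\,dy.\tag{4.7}$$

We verify Condition 3 by the level-set argument of Baxendale [2]. The Fourier transform of the uniform law on a centered ball is real and continuous, vanishes at infinity, and never equals $-1$. It is therefore at least $-(1-\theta)$ for some $\theta=\theta(d)\in(0,1]$. By Condition 4, $q_k$ is a mixture of such laws and obeys the same bound. Put $g^t=g\,1\{e^{-\beta_kU}>t\}$. Dropping the nonnegative rejection term and using Plancherel's theorem,
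$$\langle g,P_kg\rangle_k\ge\int_0^1\!\!\iint g^t(x)g^t(y)q_k(x-y)\,dx\,dy\,dt\ge-(1-\theta)\langle g,g\rangle_k.$$

Monotonicity of $q_k$ also gives
$$v_k(r)\ge r^{d+2}v_k(1)\quad(0<r\le1),\qquad q_k(1)\le Cv_k(1).\tag{4.8}$$

For each $y\in S^*$, fix a ball $N_y$ centered at $y$, of radius at most $1$, with $\sup_{N_y}U<\ell_-(0)$. Say that $x$ is *tied* to $y$ if there are a ball $N$ centered at $x$ and a constant $C$ such that
$$\int_N(g-g_{N_y})^2d\nu_k\le\frac C{\Delta_k}\,\mathcal E_k(g)\quad\text{for all large $k$ and all }g\in L^2(\nu_k).\tag{4.9}$$

We need four lemmas.

**Lemma 3.** *There is a constant $C_d$, depending only on $d$, such that for every ball $N$ of radius $r$,*
$$\int_N(g-g_N)^2dx\le C_d\,\frac{r^2}{v_k(r)}\,e^{\beta_k\sup_NU}\,\mathcal E_k(g).$$
*If $N',N''\subset N$ have volume at least $\kappa$, then $(g_{N'}-g_{N''})^2$ is at most $4/\kappa$ times the right side.*

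**Lemma 4.** *If there is a $U(x)$-route for $\ell_-$ from $x$ to $y\in S^*$, then $x$ is tied to $y$.*

**Lemma 5.** *If every $x$ is tied to some point of $S^*$, the chain optimizes. If all $x$ are tied to the same point, it equilibrates.*

**Lemma 6.** *Let $h>U(x)$, and let $\Gamma$ be the set of endpoints of $h$-routes for $\ell_+$ from $x$. There are $s>U(x)$ and a Lipschitz function $\varphi:\mathbb R^d\to[0,1]$ satisfying (2.2), with $\varphi=1$ near $x$ and $\varphi=0$ near $S^*\setminus\Gamma$.*

Lemmas 4 and 5 prove part (a). For (b), suppose that $y\in S^*\setminus\Gamma$. Let $f$ and $f'$ be the uniform densities on sufficiently small balls about $x$ and $y$. By Lemma 6 and Theorem 2,
$$\mathbb E_{m,f}\varphi(X_k)\ge\tfrac34,\qquad\mathbb E_{m,f'}\varphi(X_k)\le\tfrac14\qquad\text{for all large $m$ and all }k\ge m.\tag{4.10}$$
By dominated convergence, the chain does not forget. If $S^*\cap\Gamma=\emptyset$, then $\varphi$ vanishes near $S^*$, and the first inequality shows that the chain does not optimize. This proves the theorem, given the lemmas.

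*Proof of Lemma 3.* We use the subdivision argument familiar from nonlocal Poincaré inequalities (cf. [21]). For $0<t\le r$, let $n=\lceil2r/t\rceil\le3r/t$. If $x,x+z\in N$, then
$$(g(x)-g(x+z))^2\le n\sum_{j=0}^{n-1}\big(g(x+jz/n)-g(x+(j+1)z/n)\big)^2.$$
Integrate, and change variables to $x+jz/n$ and $z/n$ in the $j$th term. Since $N$ is convex,
$$t^{d+2}\iint_{N\times N}(g(x)-g(y))^2\le(3r)^{d+2}\iint_{N\times N}(g(x)-g(y))^2\,1\{|x-y|<t\}.$$
By Condition 4 there is a measure $\mu$ on $(0,r]$ with $q_k(z)1\{|z|<r\}=\int1\{|z|<t\}\,\mu(dt)$ almost everywhere. Integrating against $\mu$ gives
$$v_k(r)\iint_{N\times N}(g(x)-g(y))^2\le Cr^{d+2}\iint_{N\times N}(g(x)-g(y))^2q_k(x-y).$$
The double integral on the left is $2\,\mathrm{vol}(N)\int_N(g-g_N)^2dx$, so (4.7) gives the first assertion. The second follows from Jensen's inequality. □

*Proof of Lemma 4.* The inequalities defining a route are strict, and $\ell_-(0)>0$. We can therefore choose $h<U(x)$, then choose $r\le\frac12$, and subdivide the slides into steps of length at most $r$, so that the following hold.

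(i) $U\ge h$ on $N=D(x,r)$, and $D(y,r)\subset N_y$.

(ii) The supremum of $U$ is less than $h+\ell_-(0)$ on $N$, on $N_y$, and on $D(x_i,2r)$ for every vertex $x_i$ of a slide.

(iii) For every jump, the supremum of $U$ on $D(x_i,r)\cup D(x_{i+1},r)$ is less than
$$h+\liminf_kT_k\log\frac{q_k(|x_i-x_{i+1}|+2r)}{\Delta_k}.$$

We claim that, for $k$ large, each of
$$\int_N(g-g_N)^2dx,\qquad(g_{D(x_i,r)}-g_{D(x_{i+1},r)})^2,\qquad(g_{D(y,r)}-g_{N_y})^2$$
is at most $Ce^{\beta_kh}\mathcal E_k(g)/\Delta_k$. For a jump, bound the squared difference by the average of $(g(z)-g(z'))^2$ over the product of the two balls, and use (4.7) and (iii). In all other cases use Lemma 3, (4.8), and (ii).

The number of terms does not depend on $k$, and $e^{-\beta_kU}\le e^{-\beta_kh}$ on $N$. The triangle inequality now gives (4.9). □

*Proof of Lemma 5.* By Lemma 3, (4.9) holds with $N=N_y$. So if $x$ is tied to $y$ by the ball $N$, then $\lambda_k(N\cup N_y)\ge\Delta_k/C$ for $k$ large. Taking finite subcovers verifies the hypothesis of Theorem 1(a). If $y$ is the same for all $x$, summing (4.9) over a finite cover verifies the hypothesis of Theorem 1(b). It remains to pass from initial densities to initial points.

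Start from $x$ at time $m$, and let $r_j(x)$ be the probability that no candidate is accepted before step $j$. Choose $0<\epsilon<\ell_-(0)$ and $r\le1$ with $U\le U(x)+\epsilon$ on $D(x,r)$. For $j$ large, the acceptance probability at $x$ is at least $v_j(r)e^{-\epsilon\beta_j}\ge\Delta_j$. Hence $r_j(x)\to0$.

On the event that the first acceptance occurs at step $j$, the state $X_{j+1}$ has subprobability density
$$y\mapsto r_j(x)\,q_j(y-x)\,e^{-\beta_j[U(y)-U(x)]^+}.$$
This density depends continuously on $x$ in $L^1$, and $r_j$ is continuous. Later steps preserve absolute continuity.

Given $x$ and $\eta>0$, choose $n\ge m\vee k_0$ with $r_n(x)<\eta$. For all starting points in a neighborhood of $x$, the law of $X_n$ is then within $6\eta$ of one fixed absolutely continuous law. Apply Theorem 1 to that law, and cover a compact set by finitely many such neighborhoods. □

*Proof of Lemma 6.* Put $L=\ell_+(0)>0$. If $L=\infty$, then $\Gamma=\mathbb R^d$ and we take $\varphi=1$. Otherwise let
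$$\epsilon=\tfrac14(h-U(x)),\qquad s=h-3\epsilon,\qquad F=\{U\le h+L-\epsilon\}.$$
Each point of $F$ is the center of a ball in $\{U<h+L\}$. Such a ball lies entirely inside or entirely outside $\Gamma$. Hence $F_1=F\cap\Gamma$ and $F_0=F\setminus\Gamma$ are disjoint compact sets. Choose a Lipschitz $\varphi$ with values in $[0,1]$, equal to $1$ on $F_1$ and to $0$ on $F_0$. Since $x$ and $S^*$ lie in the interior of $F$, only (2.2) needs proof. We show that
$$\mathcal E_k(\varphi)\le C\Delta_ke^{-\beta_k(h-2\epsilon)}\quad\text{for $k$ large}.\tag{4.11}$$
This suffices, because $\sum_{k\ge k_0}\Delta_ke^{-\epsilon\beta_k}\le\int_0^\infty e^{-\epsilon\beta}d\beta$.

First consider the pairs $(z,z')$ in (4.7) with at least one point outside $F$. By the Lipschitz bound, those with $|z-z'|<1$ contribute at most $Cv_k(1)\nu_k(F^c)$. For those with $|z-z'|\ge1$, use $q_k(z-z')\le Cv_k(1)$ and
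$$e^{-\beta_k(U(z)\vee U(z'))}\le e^{-(\beta_k-2\alpha)(h+L-\epsilon)}e^{-\alpha U(z)}e^{-\alpha U(z')}.$$
Both contributions are at most $Cv_k(1)e^{-\beta_k(h+L-\epsilon)}$. They satisfy (4.11), since $v_k(1)\le\Delta_ke^{\beta_k(L+\epsilon)}$ for $k$ large.

Up to symmetry, the other contributing pairs lie in $F_1\times F_0$. Such a pair is not a jump, so $u=U(z)\vee U(z')$ satisfies $\ell_+(|z-z'|)\le u-h$. Hence there is $r'<|z-z'|$ with $q_k(r')\le\Delta_ke^{\beta_k(u-h+\epsilon)}$ for $k$ large. For pairs near $(z,z')$, the distance exceeds $r'$ and the larger energy exceeds $u-\epsilon$. The integrand of (4.7) is therefore at most $\Delta_ke^{-\beta_k(h-2\epsilon)}$ there. Compactness of $F_1\times F_0$ completes the proof of (4.11). □

### 4.4. Proof of Theorem 4

We begin with Algorithm 0. Put $c=B/2A$. For $k$ large, $\beta_k=c^{-1}\log\log k$, $\Delta_k\sim1/(ck\log k)$, and $v_k(1)\sim d\,b_k^2$. Thus
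$$b_k^2\beta_ke^{-c\beta_k}=\frac{2A}{k\log k}\asymp\Delta_k.\tag{4.12}$$
It follows that $\ell_\pm(0)=c$. The Gaussian tail gives $\ell_\pm(r)=-\infty$ for $r>0$. A path in an open set can be replaced by a polygonal one. So, for $h\ge U(x)$, an $h$-route from $x$ to $y$ exists exactly when $H(x,y)<h+c$.

Theorem 3 now gives (a) and the first half of (b) for Algorithm 0. Its proof gives (4.10) if $c<c_*$, with $\varphi$ vanishing near $S^*$ if $c<c_H$. The remaining assertions use two lemmas.

**Lemma 7.** *Consider Algorithm 0 with $c=c_*$ and $U$ as in Theorem 4(c). Then every $x$ is tied to $y^*$.*

**Lemma 8.** *Under Condition 5 there is $\eta>0$ with the following property. For Algorithm 1 or 2 started from $x$ at time $m$, and for all large $n\ge m$, the probability that some step $k\ge n$ uses a transition rule different from that of Algorithm 0 is at most $Cn^{-\eta}(|x|^2+\log n)$. The constant $C$ and the lower bound on $n$ do not depend on $m$ or $x$.*

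Lemmas 7 and 5, together with (a), prove (c) for Algorithm 0.

By Lemma 8, Algorithm 1 or 2 can be coupled with a copy of Algorithm 0 started from $X_n$ at time $n$. The two agree forever with probability tending to one as $n\to\infty$, uniformly for $x$ in a compact set. For fixed $n$, the laws of $X_n$ from such $x$ are tight. Hence equilibration and optimization carry over to both algorithms. Taking $n=m$ large shows that (4.10) carries over too, with $\frac23$ and $\frac13$ in place of $\frac34$ and $\frac14$.

Finally, let $c<c_H$. In all three algorithms, the density of an accepted move at a given step is bounded below on products of compact sets. From any start, the law of $X_m$ at a later time $m$ therefore dominates a positive multiple of the density $f$ in (4.10). Thus $\liminf_k\mathbb E\varphi(X_k)>0$, which proves the second half of (b). It remains to establish the two lemmas.

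*Proof of Lemma 7.* Write $y=y^*$ and $H=H(x,y)$. If $H<U(x)+c$, apply Lemma 4. Otherwise $H=U(x)+c$, and in particular $x\ne y$. The function $H(\cdot,y)$ is constant near $x$, so the definition of $c_*$ forces $x$ to be a local minimizer. We derive a Poincaré bound of the order given by the Eyring–Kramers formula [3], without any genericity assumption on the saddles.

Call a polygonal path with endpoints in $\{U<H\}$ *good* if $U<H$ on it except at finitely many vertices. Each exceptional vertex must be a critical point at level $H$ where the Hessian form is negative along both adjacent edges. Being joined by a good path is an equivalence relation on $\{U<H\}$.

**Claim.** *There is a good path from $x$ to $y$.*

Let $U(z)\le H$, and suppose that $z$ is not a local minimizer at level $H$. Then $z$ is in the closure of $\{U<H\}$. We show that all points $w\in\{U<H\}$ close enough to $z$ are equivalent. This is clear if $U(z)<H$. If $U(z)=H$ and $\nabla U(z)\ne0$, translate $w$ a small fixed distance in the direction $-\nabla U(z)$. This decreases $U$ and brings all such $w$ into one ball in $\{U<H\}$.

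Now let $z$ be critical at level $H$, with Hessian form $Q$. Write $w-z=w_-+w_+$ according to the negative and positive spectral subspaces. For $w$ near $z$, the inequality $U(w)<H$ implies $w_-\ne0$ and $|w_+|\le C|w_-|$. For a large fixed $t_1$, consider the polygon
$$w\ \to\ z+t_1w_-+w_+\ \to\ z+t_1w_-\ \to\ z.$$

- On the first edge, $\frac d{dt}U(z+tw_-+w_+)=tQ(w_-)+o(|w_-|^2)<0$ for $1\le t\le t_1$.
- On the second, $2(U-H)\le t_1^2Q(w_-)+Q(w_+)+o(|w_-|^2)<0$.
- On the third, $2(U(z+tw_-)-H)=t^2(Q(w_-)+o(|w_-|^2))<0$ for $0<t\le t_1$.

Two such polygons join to form a good path.

Thus each $z$ under consideration determines an equivalence class, which is locally constant in $z$. The components of $x$ in $\{U\le H+1/n\}$ are compact, connected, and decreasing, and they contain $y$. Their intersection is a connected subset of $\{U\le H\}$ containing $x$ and $y$. It contains no local minimizer at level $H$, since such a point is isolated in $\{U\le H\}$. The class is constant on this connected set, and the claim follows.

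Let $\omega(t)$ be a good path from $x$ to $y$ with unit speed, and let $\Theta=\{t:U(\omega(t))=H\}$. This set is finite, and it is nonempty by the definition of $H$. Write $\zeta(t)=\mathrm{dist}(t,\Theta)$. For some $c_1>0$,
$$U(\omega(t))\le H-2c_1\zeta(t)^2,\qquad|\nabla U(\omega(t))|\le C\zeta(t).$$
By Taylor's theorem and Young's inequality,
$$U(\omega(t)+z)\le H-c_1\zeta(t)^2+C|z|^2,\qquad|z|\le1.\tag{4.13}$$

Take $r=\beta_k^{-1/2}$. Since $b_k/r\to0$, we have $v_k(2r)\ge b_k^2/C$. Divide the path at times $t_j$ spaced by $r$, the last step possibly being shorter, and put $D_j=D(\omega(t_j),r)$. Lemma 3 on $D(\omega(t_j),2r)$ and (4.13) give
$$(g_{D_j}-g_{D_{j+1}})^2\le C\,M_k\,e^{-c_1(\zeta(t_j)/r)^2}\mathcal E_k(g),\qquad M_k=b_k^{-2}\beta_k^{d/2-1}e^{\beta_kH}.$$
Since $\Theta$ is finite, $\sum_je^{-c_1(\zeta(t_j)/r)^2/2}$ is bounded uniformly in $r$. Summing square roots, we obtain
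$$(g_{D(x,r)}-g_{D(y,r)})^2\le CM_k\mathcal E_k(g).\tag{4.14}$$

Choose a fixed small ball $N$ about $x$ with $\sup_NU<H$ and $U(z)\ge U(x)+|z-x|^2/C$ on $N$. Also $\sup_{N_y}U<c\le H$. Apply Lemma 3 on $N$ and on $N_y$. The strict inequalities absorb the factor $r^{-d}$, so (4.14) remains true with $N,N_y$ in place of $D(x,r),D(y,r)$. Since $\nu_k(N)\le C\beta_k^{-d/2}e^{-\beta_kU(x)}$, (4.12) gives
$$\nu_k(N)(g_N-g_{N_y})^2\le Cb_k^{-2}\beta_k^{-1}e^{c\beta_k}\mathcal E_k(g)\le C\mathcal E_k(g)/\Delta_k.$$
Lemma 3 also gives
$$\int_N(g-g_N)^2d\nu_k\le Cb_k^{-2}e^{\beta_k(\sup_NU-U(x))}\mathcal E_k(g)\le C\mathcal E_k(g)/\Delta_k.$$
These two estimates prove (4.9). □

*Proof of Lemma 8.* Let $\Psi(x)=([|x|-R]^+)^2$. This is the squared distance to a convex set, so
$$\Psi(x+z)\le\Psi(x)+\langle\nabla\Psi(x),z\rangle+|z|^2.$$
The gradient vanishes for $|x|\le R$. Elsewhere it is a positive multiple of $x$, of length at most $2|x|$.

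Let $|x|>R$, and consider a proposed increment $z$ with $|z|<\delta|x|$. Pair it with its reflection in $x^\perp$, which has the same proposal density. By Condition 5, the outward member of the pair is accepted with no greater probability than the inward one. The same is true when $|\cdot|^2$ replaces $U$. Such increments therefore make a nonpositive contribution to the expected linear term. For $|z|\ge\delta|x|$, the linear term is at most $2|z|^2/\delta$. Consequently
$$\mathbb E\{\Psi(X_{k+1})\mid X_k=x\}\le\Psi(x)+Cb_k^2\sigma_k^2(x)\le(1+C'b_k^2a_k^{2\gamma})\Psi(x)+C'b_k^2.$$

The products $\Pi_k=\prod_{j<k}(1+C'b_j^2a_j^{2\gamma})$ are bounded. Hence $\mathbb E_{m,x}\Psi(X_n)\le C(|x|^2+\log n)$ for $n\ge m\vee2$. Moreover, for any $\eta>0$,
$$k^{-\eta}\Psi(X_k)/\Pi_k+C'\sum_{j\ge k}j^{-\eta}b_j^2$$
is a nonnegative supermartingale. The maximal inequality yields
$$\mathbb P_{m,x}\{\Psi(X_k)\ge k^\eta\text{ for some }k\ge n\}\le Cn^{-\eta}(|x|^2+\log n).$$
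For $\eta$ small and $k$ large, $\Psi(z)<k^\eta$ implies $|z|\le a_k^{-\gamma}$. Under polynomial growth it also implies $U(z)\le a_k^{-\gamma}$. The transition rule at $z$ is then that of Algorithm 0. □

*Remark 1.* Nondegeneracy cannot be dropped from Theorem 4(c) when $d\ge2$. Write $x=(x_1,x')$ and let $U(x)=V(x_1)+\xi(x)|x'|^2$, with smooth $V$ and $\xi$ chosen as follows.

- $V$ vanishes only at $0$, equals $2$ on $[1,2]$ and $1$ on $[3,4]$, is monotone on each remaining interval, and equals $x_1^2$ for large $|x_1|$.
- $\xi$ is a nondecreasing function of the distance to $(7/2,0)$, equal to $0$ up to distance $\frac14$ and to $1$ beyond distance $\frac12$.

Then $c_*=c_H=1$. Take $B/A=2$, and let $\varphi$ be a Lipschitz function of $x_1$ that rises from $0$ to $1$ on $[\frac43,\frac53]$. Splitting (4.7) at distance $\frac13$ gives
$$\mathcal E_k(\varphi)\le Cb_k^2\beta_k^{-(d-1)/2}e^{-2\beta_k}+Ce^{-k/C}.$$
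Since $\sum_k1/\big(k\log k\,(\log\log k)^{(d+1)/2}\big)<\infty$, (2.2) holds with $s=1$. Theorem 2, applied to the uniform density on $\{\xi=0\}$, shows that Algorithm 0 does not optimize. Thus barrier heights alone cannot decide the boundary case of Theorem 3.
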